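# De-anonymization of Perturbed Social Networks with Communities: When $\kappa s_1s_2$ Crosses One

Claude

*Autonomous unpublished manuscript*

## Abstract

Can a publisher protect a social network by editing a few of its edges? We study two networks sampled at rates $s_1,s_2$ from a stochastic block model with known parameters. The model has a fixed number $\kappa$ of linear-size communities, comparable affinities, and degrees of order $d$, where $\log n\ll d\ll n$.

Suppose the community labels of both networks are known. If $\kappa s_1s_2>1$, a polynomial-time algorithm withstands arbitrary edits to a small constant fraction of the edges. After $e$ edits it misidentifies $O(e/d)$ users. If $\kappa s_1s_2<1$ and $d$ is polylogarithmic, the publisher can hide the correlation from all polynomials of polylogarithmic degree by editing an $O(d^{-1/2})$ fraction of its edges. This is low-degree evidence that the threshold is sharp. If only one network is labeled, both statements hold with $\kappa$ replaced by the number of distinct rows of the affinity matrix. For $\kappa\ge2$ we also approximate the bilateral MAP cost within a constant factor, when one network comes from the model and the other is arbitrary.

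## 1. Introduction

Users of an anonymized network can be re-identified by aligning it with an auxiliary network on the same population [2]. Fu, Fu, Hu, Xu and Wang [1] studied this attack in the stochastic block model. They separated the *bilateral* case, where the attacker knows the communities of both networks, from the *unilateral* case, where only the published network is labeled. Their sufficient conditions for Maximum A Posteriori (MAP) estimation were the same in both cases, but their algorithms did better in the first. They concluded that community information has computational value.

How much value has remained unclear. The guarantees in [1] allow an additive error of $\epsilon n^2$, which exceeds the number of edges of a sparse network, or require nearly identical networks. Later efficient algorithms for sparse networks use tree statistics and assume random noise. A publisher need not add random noise: it can, for example, equalize degrees [6]. This leads to our question. **When does community information let an efficient attacker overcome every inexpensive modification of the data?**

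In the model of Section 3, the answer depends on the product $\kappa s_1s_2$.

**Analytical aspect:** We construct an operator that follows two nonbacktracking walks, one in each network, through the same sequence of communities. The correct mapping grows under it at rate $\kappa\sqrt{s_1s_2}$. Anything confined to incorrect pairs grows at rate at most $\sqrt\kappa$ (Theorem 4.1).

**Algorithmic aspect:** When $\kappa s_1s_2>1$, we turn this gap into a polynomial-time attack that tolerates $\epsilon nd$ adversarial edits, for a constant $\epsilon>0$ (Theorem 5.2). It is exact if, in addition, no user has more than $\epsilon d$ edits. To our knowledge, no earlier seedless polynomial-time algorithm for sparse random graphs tolerates a constant fraction of adversarial edits. When $\kappa s_1s_2<1$, a publisher making $O(n\sqrt d)$ edits defeats polynomials of degree $L$ whenever $\log(Ld)\log L=o(\log n)$ (Theorem 5.1).

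**Value of community information:** In the unilateral case, the same results hold with $\kappa$ replaced by the number of distinct affinity rows. The attack then needs no labels at all (Theorem 6.1).

Section 2 reviews earlier work and Section 3 sets up the model. Sections 4 and 5 treat the bilateral case, and Section 6 the unilateral case. The appendices contain the two longer proofs.

## 2. Related Works

The sampling model is due to Pedarsani and Grossglauser [3]. Its block-model version was analyzed statistically in [1, 4, 5]. For sparse Erdős–Rényi graphs, efficient matching is possible when the squared correlation exceeds Otter's constant $\alpha\approx0.338$ [7, 8, 9], and there is low-degree evidence of hardness below it [10]. At polynomially large degrees, any constant correlation suffices [11].

For block models, Yang, Shin and Chung [12] use known labels at high constant correlation. Chai and Rácz [13] match two-community graphs above Otter's threshold. Chen, Ding, Gong and Li [14] detect correlation below that threshold, using the observation that labels multiply the number of available patterns. These works do not allow adversarial edits. For $\kappa\ge3$ our condition also reaches below Otter's threshold, since $1/3<\alpha$.

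Worst-case robust isomorphism is hard under Feige's hypothesis [15]. Ameen and Hajek [16] study corrupted nodes information-theoretically. Li [17] gives an efficient algorithm for dense matrices corrupted on a principal minor of size $o(n/\log^{20}n)$. The additive schemes [18, 19] have error $\epsilon n^2$.

Several of our tools are borrowed. Spectral methods on node pairs appear in [20, 21], and our gap is analogous to that of a quantum expander [22]. The passage from nonbacktracking walks to a quadratic form follows the Ihara–Bass argument in [23]. Comparing moments with those of a matrix of another dimension is an idea of Bandeira and van Handel [24]. We use the rounding algorithm of Naor, Regev and Vidick [26], convex clustering in the spirit of [27], and common-neighbor refinement as in [28]. Conditioning away dense subgraphs in a low-degree bound follows [10].

## 3. Models and Definitions

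### 3.1 Network Models

Fix $\kappa\ge1$, positive rationals $\nu_1,\dots,\nu_\kappa$ with sum 1, a symmetric matrix $(\lambda_{ab})$ with positive entries, and $s_1,s_2\in(0,1]$. Community $\mathcal C_a$ has $n_a=\nu_an$ nodes, and $c(x)$ is the community of $x$. The underlying network $G=(V,E)$ contains each pair $xy$ independently with probability $p_{c(x)c(y)}$, where
$$p_{ab}=\lambda_{ab}\,d/n,\qquad d/\log n\to\infty,\qquad d/n\to0 .$$
The published network $G_1$ and the auxiliary network $G_2$ keep each edge of $G$ independently with probabilities $s_1$ and $s_2$. The nodes of $G_2$ are then renamed by a hidden bijection $\pi_0$. The attacker knows the parameters.

When analyzing algorithms we name the nodes so that $\pi_0$ is the identity. The guarantees hold however ties are broken. Constants may depend on the fixed parameters, and "a.a.s." means with probability $1-o(1)$.

| Notation | Meaning |
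|---|---|
| $E_i,\ M_i$ | Edge set and adjacency matrix of $G_i$ |
| $\rho,\ \nu$ | $\sqrt{s_1s_2}$ and $\min_a\nu_a$ |
| $\mu,\ \Lambda$ | $s_1s_2\min\lambda_{ab}$ and $\max\lambda_{ab}$ |
| $\circ$ | Entrywise product |
| $\Vert\cdot\Vert,\ \Vert\cdot\Vert_F$ | Operator and Frobenius norms |
| $W_\pi,\ \lvert\pi\rvert$ | Set and number of nodes that $\pi$ maps incorrectly |

For a linear map on matrices, $\|\cdot\|$ is the norm induced by $\|\cdot\|_F$.

### 3.2 Perturbations and Defenses

**Definition 3.1 ($\epsilon$-Perturbation).** An $\epsilon$-perturbation adds or deletes at most $\epsilon nd$ edges in total, and changes at most $\epsilon n$ community labels in each network. It may depend arbitrarily on $G,G_1,G_2,\pi_0$. We write $(\hat G_i,\hat c_i)$ for the result and $r(x)$ for the number of edits at user $x$ in both networks together. The *excess* is
$$h=\sum_x\big(r(x)-\epsilon d\big)_+\le 2\epsilon nd .$$

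**Definition 3.2 ($L$-Hiding Defense).** A defense is a randomized polynomial-time map $(G_1,c)\mapsto\hat G_1$. Let $\pi_0$ be uniform among community-preserving bijections in the bilateral case, and among all bijections in the unilateral case. Let $\mathbb Q$ be the law of $(\hat G_1,G_2)$ when the two come from independent copies of the model. The defense is *$L$-hiding* if there are a constant $C$ and an event $\mathcal E$ of probability $1-o(1)$ such that
$$\mathbb E[f(\hat G_1,G_2)\mid\mathcal E]\le C\,(\mathbb E_{\mathbb Q}f^2)^{1/2}$$
for every polynomial $f$ of degree at most $L$ in the edges of $G_2$. Its coefficients may be arbitrary functions of $(\hat G_1,c)$.

**Remark:** This is the usual low-degree criterion [10, 29]. For $L\gg\log n$ it is evidence, though not proof, that no efficient test detects the correlation with vanishing error. Re-identification would give such a test. After $o(nd)$ edits, a mapping that is correct on a constant fraction of users aligns $\Omega(nd)$ edges, by (T2) below. Under $\mathbb Q$ every mapping aligns $o(nd)$ edges, by Chernoff's bound and a union bound.

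### 3.3 Standardized Matrices

For $x\ne y$ and $q=s_1p_{c(x)c(y)}$, put
$$A_{xy}=\frac{(M_1)_{xy}-q}{\sqrt{nq(1-q)}},\qquad A_{xx}=0. \tag{1}$$
Define $B$ from $G_2$ in the same way. Off-diagonal entries have mean 0 and variance $1/n$, and are bounded by some $\delta=\Theta(d^{-1/2})$. The correlation of $A_{xy}$ and $B_{xy}$ lies in $[\rho-o(1),\rho]$.

**Lemma 3.1** (from Theorem 4.8 in [25]). *Let $H$ be a symmetric $N\times N$ matrix with independent centered entries on and above the diagonal. Suppose $|H_{xy}|\le\delta$ and $\sum_y\mathbb EH_{xy}^2\le\sigma^2$ for all $x$. Then for every integer $m\ge1$,*
$$(\mathbb E\|H\|^{2m})^{1/2m}\le N^{1/m}(2\sigma+C\sqrt m\,\delta).$$

Take $\log n\ll m\ll d$. This lemma and Bernstein's inequality show that a.a.s.:

- **(T1)** $\|A\|,\|B\|\le3$, and $\sum_{y\in\mathcal C_a}A_{xy}^2$ and $\sum_{y\in\mathcal C_a}B_{xy}^2$ equal $\nu_a+o(1)$ uniformly in $x,a$.
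- **(T2)** Each of $M_1$, $M_2$ and $M_1\circ M_2$ is within $O(\sqrt d)$ of its mean in operator norm.
- **(T3)** All degrees in $G$ are $O(d)$, and all row sums of $M_1\circ M_2$ are at least $\mu d/2$.

## 4. Analytical Aspect of Bilateral De-anonymization

### 4.1 A Community-Based Walk Operator

Let $K_{xy}=\mathbf 1\{c(x)=c(y)\}/\nu_{c(x)}$. For an $n\times n$ matrix $X$, set $Z_{-1}=R_0=R_0'=0$ and $Z_0=K\circ X$, and iterate
$$
\begin{aligned}
Z_{t+1}&=K\circ\big(AZ_tB-AR_t-R'_tB+Z_{t-1}\big),\\
R_{t+1}&=AZ_t-R'_t,\qquad R'_{t+1}=Z_tB-R_t .
\end{aligned}\tag{2}
$$
This defines linear maps $X\mapsto Z_t(X)$. The correction terms remove backtracking steps in either network.

Let $K^\circ$ be $K$ with its diagonal set to zero, and let $Z_t^\circ$ be given by (2) with $K^\circ$ in place of $K$. Thus $Z_t^\circ$ never passes through a correct pair. It is used only in the analysis.

### 4.2 Validity of the Operator

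**Theorem 4.1.** *For each fixed $t\ge1$, a.a.s.*

*(i) $\|Z_t^\circ\|\le4\nu^{-1}(t+2)^2\kappa^{t/2}$;*

*(ii) $\langle I,Z_t(I)\rangle=(1+o(1))\,n\,\kappa^{t+1}\rho^t$.*

The proof is in **Appendix A**. The main point of (i) is that two walks visit the same community, but different nodes, at every step. A configuration with $v$ nodes therefore has at most $v/2$ free labels.

The theorem also gives a spectral gap for the objective $\|AX-XB\|_F^2$, a standardized form of the one relaxed in [1].

**Corollary 4.1.** *Suppose there are $\kappa\ge2$ communities of equal size, and fix $\eta>0$. A.a.s., every $X$ supported on incorrect same-community pairs satisfies*
$$\|AX-XB\|_F^2\ge\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^2\|AX+XB\|_F^2-\eta\|X\|_F^2 .$$

*Proof.* On the space of such $X$, let $H(u)$ be the symmetric operator with quadratic form
$$(1-u^2)(\kappa^{-1}-u^2)\|X\|_F^2-u\langle AX-uXB,\;XB-uAX\rangle .$$
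Eliminating $R,R'$ from (2) gives the formal identity $H(u)\sum_tu^tZ_t^\circ=(1-u^2)\,\mathrm{Id}$.

Fix $u_0<\kappa^{-1/2}$. Since $H$ is a polynomial in $u$ with bounded coefficients, Theorem 4.1(i) shows that truncating the series at a large constant leaves an arbitrarily small error on $[0,u_0]$. So $H(u)$ is invertible on this interval. As $H(0)$ is positive definite, so is $H(u_0)$. Now take $u_0$ close to $\kappa^{-1/2}$ and use
$$4\langle y-uz,\,z-uy\rangle=(1-u)^2\|y+z\|^2-(1+u)^2\|y-z\|^2.\qquad\square$$

## 5. Algorithmic Aspect of Bilateral De-anonymization

### 5.1 Hardness Below the Threshold

**Theorem 5.1.** *Suppose $\kappa s_1s_2<1$, and let $L\ge2$ satisfy $\log(Ld)\log L=o(\log n)$. In the bilateral case there is an $L$-hiding defense that makes $O(n\sqrt d)$ edits in expectation.*

The defense equalizes the number of edges from each node to each community. Trees then carry no information. What remains is essentially cycles, which have about $\kappa^k$ labelings at length $k$, each with squared correlation $(s_1s_2)^k$. **Appendix B** gives the proof.

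### 5.2 A Robust Algorithm Above the Threshold

Suppose $\kappa s_1s_2>1$. Fix an integer $T$ with
$$\Theta:=\kappa^{T+1}\rho^T\ge32\,\nu^{-1}(T+2)^2\kappa^{T/2}.$$
Edits can create large spurious eigenvalues of $Z_T$. We therefore optimize over orthogonal matrices, on which the effect of the edits is small.

**Lemma 5.1** (Theorem 1 and Remark 2 in [26]). *Given a real bilinear form on $n\times n$ matrices, one can find in polynomial time two orthogonal matrices that attain at least $1/3$ of its maximum over pairs of orthogonal matrices.*

Let $\hat M_i$ be the adjacency matrix of $\hat G_i$. For a nonnegative matrix $P$, let $\mathrm{Round}(P)$ be a bijection $\pi$ maximizing $\sum_x(\hat M_1P\hat M_2)_{x,\pi(x)}$. This is a linear assignment problem.

> **Algorithm 1.** Input: $(\hat G_1,\hat c_1)$ and $(\hat G_2,\hat c_2)$.
>
> 1. Form the matrices (1) from the input graphs and labels. Truncate their eigenvalues to $[-3,3]$, obtaining $\hat A,\hat B$. Put $\hat K_{xy}=\mathbf 1\{\hat c_1(x)=\hat c_2(y)\}/\nu_{\hat c_1(x)}$.
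> 2. Define $\hat Z_t$ by (2) using $\hat A,\hat B,\hat K$. Apply Lemma 5.1 to $\langle X',\hat Z_T(X)\rangle$, obtaining $X,X'$.
> 3. Put $P=\sum_{t=0}^T\hat Z_t(X)\circ\hat Z_t(X)$ and $\pi=\mathrm{Round}(P)$.
> 4. Repeat $\lceil\log_2n\rceil+1$ times: replace $\pi$ by $\mathrm{Round}(\Pi)$, where $\Pi_{xy}=\mathbf 1\{\pi(x)=y\}$. Return $\pi$.

**Performance Guarantee:**

**Theorem 5.2.** *Suppose $\kappa s_1s_2>1$. There is a constant $\epsilon>0$ such that a.a.s., simultaneously for all $\epsilon$-perturbations, Algorithm 1 maps at most $64h/(\mu d)$ nodes incorrectly. In particular, $e$ edits cause $O(e/d)$ errors, and the output is $\pi_0$ if every user has at most $\epsilon d$ edits.*

The order $e/d$ cannot be improved, since $O(d)$ edits exchange the neighborhoods of two users. The proof needs one more property of $G$.

**Lemma 5.2.** *Fix $\eta>0$. A.a.s., for all bijections $\pi,\pi'$,*
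$$\#\{(x,y):x\in W_\pi,\ xy\in E,\ \pi(x)\pi'(y)\in E\}\le\eta d\,(|\pi|+|\pi'|).$$

*Proof.* Fix $\pi,\pi'$ with $|\pi|=k\ge1$ and $|\pi'|=l$. The two edges can coincide only if $y=\pi(x)$, which accounts for at most $k$ terms. The other indicators have total mean $O(kd^2/n)=o(kd)$. Each shares an edge with at most six others, so they split into seven classes, each consisting of independent variables.

By Chernoff's bound, the sum over one class exceeds $\eta d(k+l)/8$ with probability at most $2^{-\eta d(k+l)/8}$. There are at most $n^{k+l}$ choices of $\pi,\pi'$. Since $d\gg\log n$, a union bound completes the proof. $\square$

*Proof of Theorem 5.2.* We work on the events (T1)–(T3), Theorem 4.1 and Lemma 5.2, none of which involves the perturbation. We choose $\eta$ small, and then $\epsilon$ small. The proof has four steps.

**1. Stability.** Before truncation, each edit changes two entries of a standardized matrix by $O(d^{-1/2})$. By (T3), each wrong label contributes $O(1)$ to the squared Frobenius error. Truncation is the Frobenius projection onto a convex set containing $A$ and $B$. Hence
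$$\|\hat A-A\|_F+\|\hat B-B\|_F=O(\sqrt{\epsilon n}).$$
Also $\hat K\circ X=\sum_a\nu_a^{-1}\hat I_{1,a}X\hat I_{2,a}$, where $\hat I_{i,a}$ is the coordinate projection onto $\hat c_i^{-1}(a)$. Each projection is within $\sqrt{\epsilon n}$ of the true one in Frobenius norm.

Thus $\hat Z_t(X)$ is a fixed linear combination of products of $X$ with matrices of bounded operator norm. Replacing the factors one at a time gives, for $t\le T$ and $\|X\|\le1$,
$$\|\hat Z_t(X)\|=O(1),\qquad\|\hat Z_t(X)-Z_t(X)\|_F=O(\sqrt{\epsilon n}). \tag{3}$$

**2. Mass on the correct pairs.** The pair $(I,I)$ is feasible in Lemma 5.1. By (3) and Theorem 4.1(ii), the computed matrices satisfy $\langle X',Z_T(X)\rangle\ge\Theta n/4$ when $\epsilon$ is small. Together with Theorem 4.1(i), this gives
$$\|Z_T(X)\|_F\ge\Theta\sqrt n/4,\qquad\|Z_T^\circ(X)\|_F\le\Theta\sqrt n/8 .$$
The sequence $Z_t(X)$ obeys the recurrence for $Z_t^\circ(X)$ with the extra source term $\operatorname{diag}Z_t(X)$ at time $t$. By linearity and (T1),
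$$\Theta\sqrt n/8\le\|Z_T(X)-Z_T^\circ(X)\|_F\le C\sum_{t=0}^T\|\operatorname{diag}Z_t(X)\|_F .$$
By (3), it follows that $\operatorname{tr}P=\Omega(n)$ for small $\epsilon$.

The row and column sums of $Y\circ Y$ are at most $\|Y\|^2$ for any $Y$. So we may rescale $P$ by a constant, without changing $\mathrm{Round}(P)$, to have row and column sums at most 1 and trace at least $\epsilon_1n$. The constant $\epsilon_1>0$ does not depend on $\epsilon$ or $\eta$.

**3. The first rounding.** Let $P$ be any nonnegative matrix with row and column sums at most 1, and let $u$ be its diagonal. Put $\pi=\mathrm{Round}(P)$, $W=W_\pi$ and $k=|W|$.

The edits change entry $(x,y)$ of $M_1PM_2$ by at most the number of edits at $x$ in $G_1$ plus the number at $y$ in $G_2$. Also $\pi(W)=W$ and $\sum_{x\in W}r(x)\le\epsilon dk+h$. Comparing the score of $\pi$ with that of the identity gives
$$\mathbf 1_W^{\mathsf T}(M_1\circ M_2)u\le\sum_{x\in W}(M_1PM_2)_{xx}\le\sum_{x\in W}(M_1PM_2)_{x,\pi(x)}+2\epsilon dk+2h. \tag{4}$$

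For the matrix of Step 2, the left side is at least $\mu\epsilon_1dk-o(nd)$ by (T2). That matrix is entrywise dominated by a doubly stochastic matrix, which is an average of permutation matrices. Lemma 5.2 therefore bounds the right side by $(2\eta+6\epsilon)nd$. For small $\eta$ and $\epsilon$ we obtain
$$k\le\epsilon_2n,\qquad\epsilon_2:=\mu/(4\Lambda).$$

**4. The later roundings.** Now let $P$ be the matrix of a bijection $\pi'$ with $l=|\pi'|\le\epsilon_2n$. Then $u=\mathbf 1-\mathbf 1_{W_{\pi'}}$. By (T2) and (T3), the left side of (4) is at least
$$\mu dk/2-\Lambda dkl/n-O(\sqrt{dkl})\ge\mu dk/4-\eta d(k+l).$$
Lemma 5.2 now gives
$$\mu dk/4\le2\eta d(k+l)+2\epsilon dk+2h.$$
If $\eta,\epsilon\le\mu/32$, this implies
$$k\le l/2+16h/(\mu d).$$
For small $\epsilon$ the bound $k\le\epsilon_2n$ is preserved, so the estimate can be iterated. At termination $k\le\frac12+32h/(\mu d)$. Since $k$ is an integer, $k\le64h/(\mu d)$. $\square$

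**Time Complexity:** The algorithm uses two eigendecompositions, one call to Lemma 5.1 on a form with $n^4$ coefficients, and $O(\log n)$ linear assignments. The exponent of its running time does not depend on the model parameters.

### 5.3 A Multiplicative Approximation of the MAP Cost

The BI-MAP-ESTIMATE problem of [1] minimizes
$$\Delta_\pi=\sum_{x<y}w_{xy}\,\big|(M_1)_{xy}-(M_2)_{\pi(x)\pi(y)}\big|$$
over community-preserving bijections. For $s_1,s_2<1$, the MAP weights in our model are all $(1+o(1))\log(n/d)$. Fu et al. observed that a multiplicative approximation for all inputs would solve graph isomorphism. It is enough for one of the two inputs to be typical.

**Corollary 5.1.** *Let $\kappa\ge2$, and let the weights be positive and within a constant factor of one another. There is a polynomial-time algorithm for which a.a.s. $G_1$ has the following property. For every labeled graph $G_2$ with the same community sizes, the output $\pi$ preserves communities and satisfies $\Delta_\pi\le C\min_{\pi'}\Delta_{\pi'}$.*

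*Proof.* We may take unit weights. Let $\pi^*$ be optimal, with cost $e$. The pair $(G_1,G_1)$ follows our model with both sampling rates 1 and affinities $s_1p_{ab}$. Regard $G_2$ as the second copy, renamed by $\pi^*$ and subjected to $e$ edits.

Run Algorithm 1. Then reassign the nodes that were mapped across communities, among their own images, so that communities are preserved. This disturbs no node on which the output agrees with $\pi^*$.

The result differs from $\pi^*$ on $k=O(e/d)$ nodes. This follows from Theorem 5.2 if $e\le\epsilon nd$, and from $k\le n$ otherwise. The triangle inequality and (T3) give $\Delta_\pi\le e+O(dk)=O(e)$. $\square$

## 6. De-anonymization with Unilateral Community Information

Let $\kappa_0$ be the number of distinct rows of $(\lambda_{ab})$.

**Theorem 6.1.** *(i) If $\kappa_0s_1s_2>1$, then for some constant $\epsilon>0$ the guarantee of Theorem 5.2 is achieved by a polynomial-time algorithm that uses no community labels.*

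*(ii) If $\kappa_0s_1s_2<1$ and $L$ is as in Theorem 5.1, then in the unilateral case there is an $L$-hiding defense with $O(n\sqrt d)$ expected edits.*

*Proof.* Merge communities with equal rows. This leaves the laws of the graphs unchanged and gives a model with $\kappa_0$ communities.

For (ii), use the defense of Theorem 5.1 for the merged model. Given $f$, average it over all renamings of $G_2$. This preserves its degree bound and its conditional expectation, and does not increase its norm under $\mathbb Q$. The bilateral bound applies to the average. The finer labels of $G_1$ are deterministic, so $f$ may depend on them freely.

For (i), we first estimate the merged labels. Let $\Omega_{xy}=\lambda_{c(x)c(y)}$. For each $i$, use convex programming to find matrices $\Omega'$ and $S$ such that $\Omega'$ has entries in $[0,\Lambda]$ and nuclear norm at most $\kappa\Lambda n$, and
$$\sum_{x,y}|S_{xy}|\le2\epsilon nd,\qquad\|\hat M_i-S-(s_id/n)\Omega'\|\le\epsilon d .$$
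By (T2), $\Omega$ and the true edits are feasible.

Hence $(s_id/n)(\Omega'-\Omega)$ is a matrix of operator norm at most $2\epsilon d$ plus a matrix of entrywise $\ell_1$ norm at most $4\epsilon nd$. Taking the inner product with $\Omega'-\Omega$ gives $\|\Omega'-\Omega\|_F^2=O(\epsilon n^2)$.

Distinct rows of $\Omega$ are at distance at least a constant times $\sqrt n$. Each community has a row of $\Omega'$ within $O(\sqrt{\epsilon n})$ of its true row. Try every ordered $\kappa_0$-tuple of rows as centers, and label each node by its nearest center. One of these labelings has $O(\epsilon n)$ errors.

Run Algorithm 1 on all $n^{2\kappa_0}$ pairs of labelings. For small $\epsilon$, at least one output has $O(\epsilon n)$ errors. Keep the output that aligns the most edges.

To analyze this choice, let $\mathrm{ov}(\pi)$ count the ordered pairs $(x,y)$ with $xy\in E_1$ and $\pi(x)\pi(y)\in E_2$. By (T3) and Lemma 5.2,
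$$\mathrm{ov}(\pi_0)-O(d|\pi|)\le\mathrm{ov}(\pi)\le\mathrm{ov}(\pi_0)-\mu d|\pi|/2+4\eta nd .$$
The edits change these counts by $O(\epsilon nd)$. So the retained mapping has $O(\eta+\epsilon)n\le\epsilon_2n$ errors. Apply line 4 of Algorithm 1 to it. Step 4 of the previous proof gives the stated bound. $\square$

**Remark:** One-sided labels therefore do not move the threshold. Two-sided labels lower it from $1/\kappa_0$ to $1/\kappa$. This applies even to an attribute that has no influence on the edges.

## 7. Conclusion

For a fixed number of communities and $\log n\ll d\ll n$, no sufficiently small constant fraction of edits protects a bilaterally labeled network when $\kappa s_1s_2>1$. When $\kappa s_1s_2<1$ and the network is as sparse as Theorem 5.1 requires, a vanishing fraction of edits defeats low-degree tests. The lower bound concerns polynomials and does not cover all efficient algorithms. The critical case, degrees $d=O(\log n)$, and the best value of $\epsilon$ remain open.

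## Appendix A. Proof of Theorem 4.1

**1. Nonbacktracking sums.** Let $H$ be symmetric with zero diagonal and entries bounded by 1. Let $F_0,F_1,\dots$ be diagonal matrices with entries $F_j(x)=O(1)$. Define
$$\mathcal N_t(H;F)_{xy}=\sum_\gamma\prod_{j=0}^tF_j(\gamma_j)\prod_{j=1}^tH_{\gamma_{j-1}\gamma_j}.$$
The sum is over walks from $y$ to $x$ that are nonbacktracking, meaning $\gamma_{j+1}\ne\gamma_{j-1}$.

Consider walks of length $t+1$ whose first $t+1-r$ steps are nonbacktracking and whose last $r$ steps oscillate along one edge. Their total weight is $J_r\mathcal N_{t+1-r}$, where $J_r$ collects the weights of the last $r$ steps and of the nodes they enter. Those that backtrack at the junction are exactly the walks counted for $r+1$ that do not backtrack at their junction. The alternating sum therefore telescopes:
$$\mathcal N_{t+1}=\sum_{r=1}^{t+1}(-1)^{r-1}J_r\,\mathcal N_{t+1-r}.$$
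Here
$$J_1=F_{t+1}H,\qquad J_2=F_{t+1}\operatorname{diag}\Big(\sum_yH_{xy}^2F_t(y)\Big)_x .$$
For $r\ge3$, the absolute row and column sums of $J_r$ are $O(\|H\|^2\max|H_{xy}|)$.

This has two consequences for fixed $t$. First,
$$\|\mathcal N_t\|=O\big((1+\|H\|)^t\big). \tag{5}$$
Second, suppose that $\|H\|=O(1)$, that $\max|H_{xy}|=o(1)$, and that $\sum_yH_{xy}^2F_j(y)=\varphi_j+o(1)$ uniformly in $x$ for scalars $\varphi_j$. Then $\|\mathcal N_t-N_t\|=o(1)$, where
$$N_{-1}=0,\qquad N_0=F_0,\qquad N_{j+1}=F_{j+1}(HN_j-\varphi_jN_{j-1}). \tag{6}$$

**2. Walk representation of the operator.** Take $\theta=0$ for the kernel $K$ and $\theta=1$ for $K^\circ$. Independently for each $j$, draw independent uniform signs $\zeta_a$ and $\xi_x$, and put
$$F_j(x)=\frac{(1+\theta\xi_x)\zeta_{c(x)}}{\sqrt{\nu_{c(x)}}},\qquad F'_j(x)=\frac{(1-\theta\xi_x)\zeta_{c(x)}}{\sqrt{\nu_{c(x)}}},\qquad\varphi_j=\sum_a\sqrt{\nu_a}\,\zeta_a .$$
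Write $\mathsf E$ for the average over these signs. Then $\mathsf EF_j(x)F'_j(y)$ is the chosen kernel, $\mathsf E\varphi_j^2=1$, and $\mathsf E\varphi_jF_j=\mathsf E\varphi_jF'_j=I$.

Define $N_j$ by (6) from $(A,F)$, and $N'_j$ from $(B,F')$. Substitution shows that
$$\mathsf E[N_tXN_t'^{\mathsf T}],\qquad\mathsf E[\varphi_tN_tXN_{t-1}'^{\mathsf T}],\qquad\mathsf E[\varphi_tN_{t-1}XN_t'^{\mathsf T}]$$
satisfy (2) in the roles of $Z_t,R_t,R'_t$.

On (T1) we have $\sum_yA_{xy}^4\le9\delta^2=o(1/\log n)$, and likewise for $B$. By Hoeffding's inequality, the hypotheses for (6) hold for all but an $o(1)$ fraction of the signs. For the remaining signs the norms are bounded, by (5).

Hence $Z_t$ and $Z_t^\circ$ are within $o(1)$ in norm of the maps
$$X\mapsto\mathsf E\big[\mathcal N_t(A;F)\,X\,\mathcal N_t(B;F')^{\mathsf T}\big],$$
which we call $\Phi_t$ and $\Phi_t^\circ$. Their matrix entries are sums over pairs $(\gamma,\gamma')$ of nonbacktracking walks with prescribed endpoints. The weight of a pair is
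$$\prod_{j=0}^tK_{\gamma_j\gamma'_j}\prod_{j=1}^tA_{\gamma_{j-1}\gamma_j}B_{\gamma'_{j-1}\gamma'_j}, \tag{7}$$
with $K^\circ$ replacing $K$ for $\Phi_t^\circ$. Both maps are symmetric.

**3. Reduction to a model without communities.** Let $m=\lceil\log n\rceil$. The trace of $(\Phi_t^\circ)^{2m}$ is a sum over two closed walks, each made of $2m$ nonbacktracking segments of length $t$. Each term has $k=2m(t+1)$ kernel factors. Group the terms by *shape*, that is, by the pattern of equalities among all positions of both walks.

A shape has zero expectation unless every edge it uses is traversed at least twice in total. An edge traversed $r\ge2$ times contributes at most $\delta^{r-2}/n$ in absolute value.

Take a contributing shape with $v$ nodes. Form an auxiliary multigraph on these nodes, with one link $\{\gamma_j,\gamma'_j\}$ for each kernel factor. It has two properties.

- It has no loops, because $K^\circ$ has zero diagonal. Every node has a link, so there are at most $v/2$ components.
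- Every node has degree at least 2. The end of a segment carries two kernel factors. A node occurring only once, inside a segment, would lie on an edge traversed only once.

So a component with $v_i$ nodes has $k_i\ge v_i$ links. It must lie inside one community, and summing its kernel factors over all placements gives at most
$$n^{v_i}\sum_a\nu_a^{v_i-k_i}\le\kappa\,n^{v_i}\nu^{v_i-k_i}.$$
The total kernel weight of the shape is therefore at most
$$\nu^{-k}(\sigma^2n)^v,\qquad\sigma^2:=\sqrt\kappa\,\nu .$$

Put $N=\lceil\sigma^2n\rceil+4mt$ and $q=1/(n\delta^2)=o(1)$. Let $Y$ be a symmetric $N\times N$ matrix with zero diagonal and independent entries distributed as $\delta(\mathrm{Ber}(q)-q)/(1-2q)$. These are centered, and for $r\ge2$,
$$\mathbb EY_{xy}^r\ge\frac{\delta^rq(1-q)\big[(1-q)^{r-1}-q^{r-1}\big]}{(1-2q)^r}\ge q\delta^r=\frac{\delta^{r-2}}n .$$

Let $W=\mathcal N_t(Y;I)$. The expansion of $\mathbb E[(\operatorname{tr}W^{2m})^2]$ contains every shape above, each with at least $(N-v)^v\ge(\sigma^2n)^v$ placements. All its terms are nonnegative. Therefore
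$$\mathbb E\operatorname{tr}(\Phi_t^\circ)^{2m}\le\nu^{-k}\,\mathbb E\big[(\operatorname{tr}W^{2m})^2\big]\le\nu^{-k}N^2\,\mathbb E\|W\|^{4m}. \tag{8}$$

**4. Proof of (i).** Apply Lemma 3.1 with an exponent much larger than $\log n$ and much smaller than $d$, together with Bernstein's inequality. Outside an event of probability $n^{-\omega(1)}$, we have $\|Y\|\le2\sigma+o(1)$, and every row of $Y$ has squared norm $\sigma^2+o(1)$.

Then (6) gives $\|W-\sigma^tU_t(Y/2\sigma)\|=o(1)$, where $U_t$ is the Chebyshev polynomial of the second kind. Since $|U_t|\le t+1$ on $[-1,1]$, we get $\|W\|\le(t+2)\sigma^t$.

By (5) and Lemma 3.1, $\mathbb E\|W\|^{8m}=n^{O(1)}$. By Cauchy–Schwarz, the exceptional event contributes $n^{-\omega(1)}$ to $\mathbb E\|W\|^{4m}$. Thus
$$\mathbb E\|W\|^{4m}\le2\big((t+2)\sigma^t\big)^{4m}.$$
Now (8) and Markov's inequality show that, except with probability $2N^29^{-m}=o(1)$,
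$$\|\Phi_t^\circ\|\le3\nu^{-(t+1)}(t+2)^2\sigma^{2t}=3\nu^{-1}(t+2)^2\kappa^{t/2}.$$
Step 2 gives (i).

**5. Proof of (ii).** The quantity $\langle I,\Phi_t(I)\rangle$ sums (7) over pairs of walks with the same start and the same end. There are finitely many shapes. A contributing shape with $v$ nodes and $e$ distinct edges has expectation $O(n^{v-e})$. This is $O(1)$ unless the shape is a tree.

In a tree, two nonbacktracking walks with the same endpoints are the same path. This shape contributes
$$\Big(\frac{\rho+o(1)}n\Big)^t\sum_{x_0,\dots,x_t\text{ distinct}}\ \prod_j\nu_{c(x_j)}^{-1}=(1+o(1))\,n\kappa^{t+1}\rho^t .$$

Two terms have nonzero covariance only if they share an edge and every edge of their union is traversed at least twice. The union is then connected, so each such shape contributes $O(n^{v-e})=O(n)$ to the variance. Chebyshev's inequality and Step 2 give (ii). $\square$

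## Appendix B. Proof of Theorem 5.1

Put $\eta=10\log(Ld)/\log n$. The hypothesis gives $\eta\log L\to0$ and $Ld=n^{o(1)}$.

**1. The defense.** Let $\tau_{ab}=-\log(1-s_1p_{ab})$. Choose even integers $D_{ab}=n_b\tau_{ab}+O(1)$ with $n_aD_{ab}=n_bD_{ba}$, which is possible because the $\nu_a$ are fixed rationals. Give each node of $\mathcal C_a$ exactly $D_{ab}$ *slots* of type $(a,b)$. The publisher proceeds as follows.

(a) Give each edge of $G_1$ between $\mathcal C_a$ and $\mathcal C_b$ a $\mathrm{Poisson}(\tau_{ab})$ multiplicity conditioned to be positive. Add $\mathrm{Poisson}(\tau_{aa}/2)$ loops at each node of $\mathcal C_a$. The resulting multigraph $G^+$ has independent Poisson multiplicities.

(b) For $a\le b$, list the edges of that block in random order, with random orientations if $a=b$. This list consists of a Poisson number $m_{ab}$ of independent uniform elements of $\mathcal C_a\times\mathcal C_b$. Truncate it, or pad it with fresh uniform elements, to length $\ell_{ab}=n_aD_{ab}$, halved if $a=b$. There are now $n_aD_{ab}$ edge ends of each type $(a,b)$.

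(c) Choose a type-preserving bijection $\beta$ from ends to slots, uniformly among those that keep as many ends as possible at their original node. The listed edges become a pairing $\omega$ of the slots. Publish the underlying simple graph $\hat G_1$.

Step (b) changes $O(n)$ edges in expectation. The number of ends of type $(a,b)$ at a node is binomial with mean $D_{ab}$, so step (c) moves $O(n\sqrt d)$ ends in expectation. This proves the bound on the edits.

**2. Conditional expectation preserves degree.** Let $\phi$ send each slot to the original node of the end placed in it. Within a type, these original nodes are independent and identically distributed, and they are independent of $(m_{ab})$. Permuting the ends within types therefore preserves the joint law of $(\beta,\phi,(m_{ab}))$. So $\beta$ is uniform and independent of $(\phi,(m_{ab}))$. In particular, $\omega$ is a uniform pairing of slots of type $(a,b)$ with slots of type $(b,a)$.

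Given $\omega$, we can thus generate $G^+$ as follows. Draw $(\phi,(m_{ab}))$ independently of $\omega$. In each block, select $\min(m_{ab},\ell_{ab})$ pairs of $\omega$ uniformly, apply $\phi$ to them, and add $(m_{ab}-\ell_{ab})_+$ independent uniform edges.

Define the $L^2$ contraction $Ug=\mathbb E[g(G^+)\mid\omega]$. Multiplicities are affine functions of the indicators of selected pairs. The probability that specified pairs of $\omega$ are all selected depends only on their blocks and on $(m_{ab})$. Hence $U$ maps polynomials of degree at most $k$ in the multiplicities to polynomials of degree at most $k$ in the pair indicators of $\omega$.

Call a function *invariant* if it is unchanged by community-preserving renamings and, for functions of $\omega$, by permutations of same-type slots at a node. By symmetry, $U$ preserves invariance.

**3. The event.** Let $\mathcal E$ be the event that every set of $v\le2L$ nodes spans at most $(1+\eta)v$ pairs of $\omega$. Put $e=\lfloor(1+\eta)v\rfloor+1\le2v$. The probability of a violation at size $v$ is at most
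$$n^v(Cvd)^{2e}\big(C/(nd)\big)^e\le\big(n^{-\eta}(C'L^2d)^2\big)^v.$$
Since $n^{-\eta}=(Ld)^{-10}$, these bounds sum to $o(1)$.

**Lemma B.1.** *For $k\le2L$, the invariant polynomials of degree at most $k$ in $\omega$, restricted to $\mathcal E$, span a space of dimension*
$$\mathcal D_k\le\kappa^k\exp\big(C\sqrt k+C\eta k\log(k+1)\big).$$

*Proof.* For a community-labeled multigraph $F$, let $\mathrm{emb}(F)$ count its embeddings in $\omega$ that are injective on nodes and on edge ends. The symmetrization of a monomial is a multiple of such a count. So the counts with at most $k$ edges span the space.

Suppose $F$ has a leaf $z$ attached to $x$. Given an embedding of $F-z$, the number of unused slots of the required type at the image of $x$ is a constant. The partner of such a slot is also unused. It lies at a new node or at the image of an existing node $y$. Therefore
$$\text{const}\cdot\mathrm{emb}(F-z)=\mathrm{emb}(F)+\sum_y\mathrm{emb}(F/\{z=y\}),$$
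where $y$ ranges over the nodes of $F-z$ with the label of $z$. Isolated nodes only contribute constant factors. By induction on the number of nodes, it suffices to use graphs $F$ of minimum degree at least 2, including the empty graph.

Such an $F$ has $v\le e\le k$, where $v$ and $e$ count its nodes and edges. Its count vanishes on $\mathcal E$ unless $e-v\le\eta k$. In that case $\sum(\deg-2)\le2\eta k$, so the nodes of degree at least 3 have total degree at most $6\eta k$.

Thus $F$ consists of disjoint cycles and at most $3\eta k$ paths, possibly closed, between these nodes. The cycle lengths form a partition of an integer at most $k$, giving $e^{O(\sqrt k)}$ choices. Each path is specified by its endpoints and length, giving at most $(k^3+1)^{3\eta k}$ choices. There are at most $\kappa^k$ labelings. $\square$

**4. Fourier expansion.** For a set $S$ of node pairs, let $\chi_S^{(i)}$ be the product over $S$ of the edge indicators of $G_i$, each normalized to mean 0 and variance 1. For an orbit $H$ of such sets under community-preserving renamings, put
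$$\psi_H^{(i)}=|H|^{-1/2}\sum_{S\in H}\chi^{(i)}_S .$$
These functions are orthonormal. If the sets in $H$ have $k$ edges, then $\mathbb E[\psi_H^{(2)}\mid G_1]=\rho_H\psi_H^{(1)}$ with $0\le\rho_H\le\rho^k$.

Since $\pi_0$ is uniform, we may average $f$ over community-preserving renamings of $G_2$. This preserves $\mathbb E[\mathbf 1_{\mathcal E}f]$ and does not increase $\mathbb E_{\mathbb Q}f^2$. Then $f=\sum_Hf_H(\omega)\psi_H^{(2)}$ and $\mathbb E_{\mathbb Q}f^2=\sum_H\mathbb Ef_H^2$.

Given $G_1$, the defense is independent of $G_2$. Cauchy–Schwarz therefore gives
$$\mathbb E[\mathbf 1_{\mathcal E}f]^2\le\mathbb E_{\mathbb Q}f^2\cdot\sum_{k=0}^L\rho^{2k}\sum_{H:\,k\text{ edges}}\big\|\mathbf 1_{\mathcal E}U\psi_H^{(1)}\big\|_2^2 . \tag{9}$$

**5. Bounding the sum by a dimension.** An edge indicator of $G_1$ equals $\mathbf 1\{m\ge1\}$ for a $\mathrm{Poisson}(\tau)$ multiplicity $m$. The orthonormal Charlier polynomial of degree $j$ has squared value $\tau^j/j!$ at 0. So the normalized indicator has squared coefficient $\tau^j/(j!(e^\tau-1))$ at each degree $j\ge1$. Under these weights, $j-1$ is stochastically dominated by $\mathrm{Poisson}(\tau)$.

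For $H$ with $k\ge1$ edges, write $\psi_H^{(1)}=\psi'_H+\psi''_H$. Here $\psi'_H$ is the orthogonal projection onto polynomials of degree at most $(1+\eta)k$ in the multiplicities, and it is invariant. Different sets $S$ involve disjoint families of Charlier products. With $\bar\tau=\max\tau_{ab}$, we have $k\bar\tau\le n^{-1/2}$, and so
$$\|\psi''_H\|_2^2\le\Pr\{\mathrm{Poisson}(k\bar\tau)>\eta k\}\le(k\bar\tau)^{\eta k}\le(Ld)^{-5k}.$$
There are at most $(2k\kappa)^{2k}$ orbits with $k$ edges. Hence $\sum_H\|\psi''_H\|_2^2\le1$.

On the span of these orthonormal functions, the map $\psi_H^{(1)}\mapsto\mathbf 1_{\mathcal E}U\psi'_H$ is a contraction. By Step 2 its rank is at most $\mathcal D_{\lfloor(1+\eta)k\rfloor}$. The squared Hilbert–Schmidt norm of a contraction is at most its rank. So the inner sum in (9) is at most $2\mathcal D_{\lfloor(1+\eta)k\rfloor}+2$.

By Lemma B.1 and $\eta\log L\to0$, the double sum in (9) is at most
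$$4\sum_{k=0}^L\big(\kappa s_1s_2+o(1)\big)^k\,e^{O(\sqrt k)},$$
where the $o(1)$ is uniform in $k$. This is bounded because $\kappa s_1s_2<1$. Since $\Pr(\mathcal E)\to1$, the defense is $L$-hiding. $\square$
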